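# SGD with Low-Dimensional Gradients: Minimax Rates on Every Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic optimization over a convex set $\mathcal C\subset\mathbb R^d$ when each of $T$ stochastic gradients is seen only through $m$ linear measurements. Kasiviswanathan [2021] stated that the rates of SGD survive when $m$ is of order $\omega(\mathcal C)^2T^2$, where $\omega$ is the Gaussian width. We show that order $\omega(\mathcal C)^2$ suffices for convex objectives and order $\omega(\mathcal C)^2T$ for strongly convex ones. Both statements follow from one bound: the error is at most a constant times the uncompressed rate plus an offset Gaussian width.

Once $mT\ge d^{3/2}$, this bound is minimax optimal up to an absolute constant on every $\mathcal C$, even among algorithms that measure adaptively. That lower bound uses martingale noise, and we recover it up to logarithms with i.i.d. noise. For all values of $mT$ we determine the minimax rate within a factor $O(\log^2(2mT))$. On the $\ell_1$-ball we find the necessary and sufficient dimension up to constants.

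## 1 INTRODUCTION

The subject of this paper is the problem
$$\min_{w\in\mathcal C}F(w),\tag{1}$$
where $\mathcal C\subset\mathbb R^d$ is compact and convex with diameter $D>0$. Suppose that $F$ is $\lambda$-strongly convex, with $\lambda=0$ allowed, and that stochastic subgradients have second moment at most $G^2$. After $T$ steps, stochastic gradient descent (SGD) with averaging has error of order
$$\varepsilon_0=\min\{GD/\sqrt T,\ G^2/(\lambda T)\}.$$

Kasiviswanathan [2021] asked whether this rate is attainable when the algorithm sees only $\Phi_t\hat g_t$, a low-dimensional linear image of each stochastic gradient $\hat g_t$. Theorem 2.3 of that paper gives the SGD rates with dimension $\min\{d,\omega(\mathcal C)^2t^2\}$ in round $t$. All compression is therefore lost after $\sqrt d/\omega(\mathcal C)$ rounds. The paper conjectures that its algorithm needs this growth, and it gives no lower bound.

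### 1.1 OUR RESULTS

Let $m$ be the dimension used in each round. Put $n=mT$ and $\sigma=G/\sqrt n$. With $z\sim\mathcal N(0,I_d)$, define the *offset width*
$$W_\lambda(\rho)=\max_{u\in\mathcal C}\ \mathbb E\max_{w\in\mathcal C}\Big[\rho\langle z,w-u\rangle-\frac\lambda2\|w-u\|^2\Big].\tag{2}$$
It equals $\rho\,\omega(\mathcal C)$ for $\lambda=0$, and it is always at most $\min\{\rho\,\omega(\mathcal C),\rho^2d/(2\lambda)\}$.

**(a) Upper bound.** For every $m\ge1$, SGD with a smoothed projection has error $O(\varepsilon_0+W_\lambda(\sigma))$ (Theorem 2.1).

**(b) Matching lower bound.** If $n\ge d^{3/2}$, the minimax error is $\Theta(\varepsilon_0+W_\lambda(\sigma))$ on every $\mathcal C$, with absolute constants (Theorem 2.2). With i.i.d. noise and $n\ge d$, the same holds within $O(\log^4(2d))$ (Theorem 2.3).

**(c) All budgets.** For every $n$, including $n\ll d$, a packing quantity gives the minimax error within $O(\log^2(2n))$ (Theorem 2.4).

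**Applications.** On the $\ell_1$-ball we determine the smallest dimension that preserves the SGD rate (Corollary 3.1). This settles the conjecture above when it is posed for arbitrary algorithms. Growth with $T$ is unnecessary for convex objectives. It is necessary for strongly convex ones, but it is essentially linear in $T$.

**Extension to nonconvex functions.** An $\alpha$-stationary point can be found with a dimension independent of $\alpha$ (Theorem 4.1).

| Objective | Kasiviswanathan [2021] | Sufficient here | Optimal on the $\ell_1$-ball |
|---|---|---|---|
| Convex | $\omega^2T^2$ | $\omega^2$ | $\log d$ |
| Strongly convex | $\omega^2T^2$ | $\omega^2T$ | $T\log(e+d/T)$ |
| Smooth nonconvex | $\omega^2\alpha^{-4}$ (SGD), $\omega^2\alpha^{-2}$ (Frank–Wolfe) | $\omega^2$ | not determined |

*Table 1: Order of the gradient dimension, capped at $d$. Here $\omega=\omega(\mathcal C)$, and the other parameters are held fixed.*

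### 1.2 RELATED WORK

**Low-dimensional gradients.** Huang et al. [2023] study the stability and generalization of the algorithm of Kasiviswanathan [2021]. Flynn et al. [2024] bound the cost of linear compression in unconstrained problems through a smoothness matrix.

We use no result of Kasiviswanathan [2021], and we note a gap in its Lemma 2.2. The proof applies Gordon's theorem to normalized differences of points of $\mathcal C$. These fill the sphere when $\mathcal C$ has interior. For an interior iterate and a zero gradient, the lemma would force $w_{t+1}=w_t$, although the algorithm may choose any point of a nontrivial fibre. Table 1 lists the bounds as stated there.

**Restricted gradient information.** Duchi et al. [2015] combine random directional derivatives with mirror descent and prove lower bounds on norm balls. Acharya et al. [2021] prove lower bounds for adaptive quantization and coordinate sampling, in the worst case over sets of a given diameter. Our bounds concern each individual set and arbitrary linear measurements. Arias-Castro et al. [2013] limit the benefit of adaptive sensing of sparse vectors. Maiti et al. [2026] use a Gaussian prior to prove a width lower bound for non-adaptive best-arm identification.

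**Techniques.** Our algorithm combines dual averaging [Nesterov, 2009], linearly growing weights [Lacoste-Julien et al., 2012], and Gaussian smoothing of a conjugate function. The last device, with its Hessian trace bound, comes from Abernethy et al. [2014]. Talwar et al. [2014] bounded the cost of Gaussian gradient noise by the width in private optimization. Quantities like (2) appear in regression [Chatterjee, 2014; Liang et al., 2015].

Steering the noise by the current posterior is in the spirit of stochastic localization [Eldan, 2013]. The new step in Theorem 2.2 is to align the noise with the Hessian of the same potential that drives the algorithm. Lemma B.4 adapts an argument of Milman and Pisier (see Pisier [1989]), and Appendix B.5 uses Maurey's sampling method.

### 1.3 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $B(u,r)$ for a closed ball, and $\Pi_A$ for Euclidean projection onto $A$. The Gaussian width is $\omega(A)=\mathbb E\sup_{a\in A}\langle z,a\rangle$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

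Strong convexity means $F(v)\ge F(w)+\langle g,v-w\rangle+\frac\lambda2\|v-w\|^2$ for $v,w\in\mathcal C$ and subgradients $g$ at $w$. Subgradients of norm at most $G$ force $\lambda D\le2G$.

To treat all $\lambda\ge0$ together, set $\Lambda=\max\{\lambda,G/(2D\sqrt T)\}$. Checking the two cases gives
$$\frac{G^2}{\Lambda T}\le2\varepsilon_0,\qquad\frac{(\Lambda-\lambda)D^2}2\le\frac{\varepsilon_0}4,\qquad W_\Lambda\le W_\lambda\le W_\Lambda+\frac{\varepsilon_0}4.\tag{3}$$

## 2 SGD WITH LOW-DIMENSIONAL GRADIENTS

**Definition 1 (Compressed oracle).** In round $t$ the algorithm chooses $w_t\in\mathcal C$ and $\Phi_t\in\mathbb R^{m\times d}$, possibly at random and using all earlier answers. It receives $\vartheta_t=\Phi_t\hat g_t$. The vector $\hat g_t$ is drawn from a law that may depend on $w_t$ and on the transcript of earlier rounds, but not on $\Phi_t$. Under each such law, the mean $g_t$ is a subgradient of $F$ at $w_t$, and $\mathbb E\|\hat g_t\|^2\le G^2$. The oracle is *stationary* if the law depends on $w_t$ alone.

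These are the usual martingale assumptions of SGD. The stationary case is the strictest reading of the oracle of Kasiviswanathan [2021], and we treat both.

Let $\mathcal R$ be the minimax value of $\mathbb EF(\hat w)-\min_{\mathcal C}F$. The infimum is over $T$-round algorithms with output $\hat w\in\mathcal C$. The supremum is over $\lambda$-strongly convex $F$ and their oracles. Restricting to stationary oracles defines $\mathcal R^{\rm st}\le\mathcal R$.

> **Algorithm SmoothCompSGD**
>
> **Input:** $\mathcal C,G,\lambda,m,T$. Set $\eta_t=2/(\Lambda t)$ and $r_t=G/(\Lambda\sqrt{mt})$.
>
> 1. Choose $x_1\in\mathcal C$.
> 2. For $t=1,\dots,T$:
>    - a. Set $w_t=\mathbb E_z\,\Pi_{\mathcal C}(x_t+r_tz)$.
>    - b. Draw a fresh $\Phi_t$ with i.i.d. $\mathcal N(0,1/m)$ entries, and obtain $\vartheta_t$ at $w_t$.
>    - c. Set $x_{t+1}=\frac t{t+2}(x_t-\eta_t\Phi_t^\top\vartheta_t)+\frac2{t+2}w_t$.
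> 3. Output $\hat w=\sum_t(t+1)w_t\big/\sum_t(t+1)$.

The error in $\Phi_t^\top\vartheta_t$ has norm about $G\sqrt{d/m}$, but it is nearly isotropic and Gaussian. Its effect on the smoothed potential is to enlarge the smoothing radius slightly. The offset width bounds the cost of this enlargement.

### 2.1 CONVERGENCE ANALYSIS

All proofs are in the appendices.

**Theorem 2.1.** *For all $\mathcal C$, $\lambda\ge0$ and $m,T\ge1$, Algorithm SmoothCompSGD satisfies*
$$\mathbb EF(\hat w)-\min_{\mathcal C}F\le34\big(\varepsilon_0+W_\lambda(\sigma)\big).$$
*In particular:*

1. *[Strongly convex] The error is $O(G^2/(\lambda T))$ if $m\ge\min\{d,\lambda^2\omega(\mathcal C)^2T/G^2\}$.*
2. *[Convex] The error is $O(GD/\sqrt T)$ if $m\ge\omega(\mathcal C)^2/D^2$.*

*Replacing the expectation in Step 2a by an average of $T^2$ independent samples adds at most $2\varepsilon_0$.*

No smoothness is assumed. The guarantee is for an averaged output, whereas Kasiviswanathan [2021] considers the last iterate.

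### 2.2 OPTIMALITY

In this section assume $\lambda D\le G/2$, so that also $\Lambda D\le G/2$. This is within a constant factor of the necessary condition $\lambda D\le2G$.

**Theorem 2.2.** *For every $\mathcal C$, if $n\ge d^{3/2}$, then $\mathcal R\asymp\varepsilon_0+W_\lambda(\sigma)$.*

The hard objectives are quadratics with Hessian $\lambda I$ or $\Lambda I$. For $\lambda>0$ and large $T$ these coincide, so smoothness does not improve the rate.

**Theorem 2.3.** *For every $\mathcal C$, if $n\ge d$, then $\mathcal R^{\rm st}\gtrsim\varepsilon_0+W_\lambda(\sigma)/\log^4(2d)$. The hard oracles add i.i.d. Gaussian noise.*

When $n\ll d$, the offset width can overstate the error. Let $\operatorname{sep}(S)$ be the least distance between distinct points of $S$, and define
$$\mathsf P=\sup_{S\subset\mathcal C,\ 2\le|S|\le2^n}\Big[\sigma\operatorname{sep}(S)\sqrt{\log_2|S|}-\lambda\operatorname{diam}(S)^2\Big].$$

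**Theorem 2.4.** *For all $\mathcal C$, $m$ and $T$,*
$$\varepsilon_0+\mathsf P\ \lesssim\ \mathcal R\ \lesssim\ \varepsilon_0+\mathsf P\log^2(2n).$$

This upper bound runs the algorithm on the convex hull of a net. We do not claim that it is computationally efficient.

## 3 APPLICATIONS

### 3.1 THE EXACT DIMENSION FOR THE $\ell_1$-BALL

**Corollary 3.1.** *Let $\mathcal C$ be the unit $\ell_1$-ball, $\lambda\le G/4$ and $T\ge\ln d$. Put*
$$s=\max\{1,\lambda/\sigma\},\qquad\ell=\ln(e+d/s),\qquad N=\max\{1,\lambda^2T/G^2\}.$$
*For every $m$,*
$$\mathcal R\asymp\varepsilon_0+\sigma\min\{d/s,\sqrt\ell\}.\tag{4}$$
*The dimension necessary and sufficient for $\mathcal R=O(\varepsilon_0)$ has order*
$$\min\{d,\ N\ln(e+d/N)\}.$$
*Order $\min\{d,N\}$ is necessary even for quadratics with Hessian $\lambda I$ and i.i.d. Gaussian noise.*

### 3.2 COMMUNICATION IN DISTRIBUTED SGD

Suppose that in each round a random client uploads $\Phi_t\hat g_t$, with $\Phi_t$ generated from shared randomness. Take $m=\lceil\omega(\mathcal C)^2/D^2\rceil$, and note that $\omega(\mathcal C)\ge D/\sqrt{2\pi}$. For convex $F$, Theorem 2.1 reaches error $\alpha\le GD$ in $O(G^2D^2/\alpha^2)$ rounds. The total upload is $O(G^2\omega(\mathcal C)^2/\alpha^2)$ real numbers. With $G$ and $D$ fixed, the count in Kasiviswanathan [2021] is $\tilde O(\alpha^{-2}\min\{d,\omega(\mathcal C)^2\alpha^{-4}\})$.

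## 4 EXTENSIONS AND CONCLUSIONS

**Frank–Wolfe for nonconvex functions.** Let $\operatorname{gap}(y)=\max_{v\in\mathcal C}\langle\nabla F(y),y-v\rangle$. A point is $\alpha$-first-order stationary if its gap is at most $\alpha$. We use Theorem 2.1 as the linear minimization step in the standard nonconvex Frank–Wolfe analysis [Reddi et al., 2016].

**Theorem 4.1.** *Let $F$ be differentiable and $\mu$-smooth, with an oracle as in Definition 1 whose mean is $\nabla F$. Let $y_1\in\mathcal C$, $\Delta>0$, $F(y_1)-\min_{\mathcal C}F\le\Delta$, and $0<\alpha\le\mu D^2$. For any $m\ge1$, a point $y$ with $\mathbb E\operatorname{gap}(y)\le\alpha$ can be found with $Kb$ oracle calls, where*
$$K=\lceil8\mu D^2\Delta/\alpha^2\rceil,\qquad b=\big\lceil68^2G^2(D+\omega(\mathcal C)/\sqrt m)^2/\alpha^2\big\rceil.$$

Markov's inequality turns this into a guarantee in probability. The number of calls is $O(\alpha^{-4})$. Theorems 2.4 and E.1 of Kasiviswanathan [2021] use $O(\alpha^{-6})$ and $O(\alpha^{-4})$ calls at the larger dimensions of Table 1. Their batch sizes scale with the gradient variance, while ours scales with $G^2$.

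**Concluding remarks.** For large budgets, the offset width is the exact price of linear gradient compression, and independent Gaussian measurements are optimal. We have not removed the logarithmic gaps in Theorems 2.3 and 2.4. We also do not know whether Theorem 4.1 is optimal.

# Appendix

## A PROPERTIES OF THE OFFSET WIDTH

In this appendix $\Lambda$ may be any positive number.

**Lemma A.1.** *Let $\rho,r>0$ and $a\ge1$.*

*(i) $W_\Lambda(\rho)=\Lambda W_1(\rho/\Lambda)$, and $aW_\Lambda(\rho)\le W_\Lambda(a\rho)\le a^2W_\Lambda(\rho)$.*

*(ii) Let $u$ attain the maximum defining $W_\Lambda(\rho)$, and put $x=\rho\,\omega(\mathcal C\cap B(u,r))$. Then*
$$W_\Lambda(\rho)\le x+\frac{x^2}{2\Lambda r^2}+\frac{\rho^2}{2\Lambda}.$$

*Proof.* (i) The identity is immediate. For the first inequality, multiply the bracket in (2) by $a$ and use $a\Lambda\ge\Lambda$. For the second, replace $v=w-u$ by $v/a$, which still lies in $\mathcal C-u$.

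(ii) Let $\phi(z)=\max_{w\in\mathcal C\cap B(u,r)}\langle z,w-u\rangle\ge0$. By convexity, $\langle z,w-u\rangle\le\phi(z)(1+\|w-u\|/r)$ for all $w\in\mathcal C$. The inner maximum in (2) is therefore at most $\rho\phi+\rho^2\phi^2/(2\Lambda r^2)$. Since $\phi$ is $r$-Lipschitz, the Gaussian Poincaré inequality gives $\mathbb E\phi^2\le(\mathbb E\phi)^2+r^2$. ∎

Define
$$h(y)=\max_{w\in\mathcal C}\Big[\langle y,w\rangle-\frac\Lambda2\|w\|^2\Big],\qquad h_\rho(y)=\mathbb Eh(y+\rho z).\tag{5}$$
The function $h$ is convex and $\nabla h(y)=\Pi_{\mathcal C}(y/\Lambda)$. Hence $h$ and $h_\rho$ have $(1/\Lambda)$-Lipschitz gradients. By Jensen's inequality, $h_\rho\ge h$.

**Lemma A.2.** *For $\rho'\ge\rho>0$, the following hold at every point:*
$$h_\rho-h\le W_\Lambda(\rho),\qquad\operatorname{tr}\nabla^2h_\rho\le\frac{W_\Lambda(2\rho)}{\rho^2},\qquad h_{\rho'}-h_\rho\le2(\rho'^2-\rho^2)\frac{W_\Lambda(\rho)}{\rho^2}.$$

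*Proof.* Let $u=\nabla h(y)$. Strong concavity gives $\langle y,w\rangle-\frac\Lambda2\|w\|^2\le h(y)-\frac\Lambda2\|w-u\|^2$ on $\mathcal C$. Add $\rho\langle z,w\rangle$, maximize over $w$, and take expectations. This proves the first bound.

The map $\rho\mapsto h_\rho(y)$ is convex. Together with the heat equation, this gives
$$\rho\operatorname{tr}\nabla^2h_\rho=\partial_\rho h_\rho\le(h_{2\rho}-h_\rho)/\rho\le W_\Lambda(2\rho)/\rho,$$
which is the second bound. For $s\ge\rho$, Lemma A.1(i) now gives $\partial_sh_s\le4sW_\Lambda(\rho)/\rho^2$. Integrating gives the third. ∎

## B MISSING DETAILS FROM SECTION 2

### B.1 PROOF OF THEOREM 2.1

**Lemma B.1.** *Let $\Phi\in\mathbb R^{m\times d}$ have i.i.d. $\mathcal N(0,1/m)$ entries. Let $m\chi$ be chi-squared with $m$ degrees of freedom, so that $\mathbb E\chi=1$ and $\mathbb E\chi^2\le3$. For fixed $y,g,\eta,\rho$,*
$$\mathbb Eh_\rho(y-\eta\Phi^\top\Phi g)\le\mathbb Eh_{\rho'}(y-\eta\chi g),\qquad\rho'^2=\rho^2+\eta^2\chi\|g\|^2/m.$$

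*Proof.* Assume $g\ne0$ and put $\chi=\|\Phi g\|^2/\|g\|^2$. The restriction of $\Phi$ to $g^\perp$ is independent of $\Phi g$. Given $\Phi g$, the vector $\Phi^\top\Phi g$ is therefore Gaussian with mean $\chi g$ and covariance $(\chi\|g\|^2/m)\Pi_{g^\perp}$. Add conditionally independent centred Gaussian noise along $g$ to make the covariance isotropic, and apply Jensen's inequality. ∎

The algorithm commutes with translations, so assume that $0$ minimizes $F$ on $\mathcal C$. In this proof take $h$ from (5) with parameter $1$ in place of $\Lambda$. Then $h\ge0$, $h(w)=\|w\|^2/2$ on $\mathcal C$, and $w_t=\nabla h_{r_t}(x_t)\in\mathcal C$.

Put $V_t=\mathbb Eh_{r_t}(x_t)$ and $\bar r_t=r_{t+1}(t+2)/t$. Step 2c and convexity of $h$ give
$$V_{t+1}\le\frac t{t+2}\,\mathbb Eh_{\bar r_t}(x_t-\eta_t\Phi_t^\top\vartheta_t)+\frac{\mathbb E\|w_t\|^2}{t+2}.\tag{6}$$
Direct calculation and Lemma A.1(i) give
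$$0\le\bar r_t^2-r_t^2=\frac{(3t+4)r_1^2}{t^2(t+1)}\le\frac{4r_1^2}{t^2},\qquad\frac{\eta_t^2G^2}m=\frac{4r_1^2}{t^2},\qquad\frac{W_1(r_t)}{r_t^2}\le\frac{TW_1(r_T)}{r_1^2}.$$

Apply Lemma B.1 conditionally on the past and on $\hat g_t$. Then use Lemma A.2 to return to radius $r_t$, and finally use the 1-smoothness of $h_{r_t}$:
$$\begin{aligned}\mathbb Eh_{\bar r_t}(x_t-\eta_t\Phi_t^\top\vartheta_t)&\le\mathbb Eh_{r_t}(x_t-\eta_t\chi\hat g_t)+16TW_1(r_T)/t^2\\&\le V_t-\eta_t\mathbb E\langle g_t,w_t\rangle+A/t^2,\end{aligned}\tag{7}$$
where $A=6G^2/\Lambda^2+16TW_1(r_T)$.

Let $a_t=\mathbb E[\langle g_t,w_t\rangle-\frac\Lambda2\|w_t\|^2]$. Substitute (7) into (6) and multiply by $(t+1)(t+2)$:
$$(t+1)(t+2)V_{t+1}\le t(t+1)V_t-\frac{2(t+1)}\Lambda a_t+2A.$$
We have $V_{T+1}\ge0$ and $2V_1\le D^2+2W_1(r_1)\le4G^2/\Lambda^2+2TW_1(r_T)$. Sum over $t$, and use $\sum_t(t+1)\ge T^2/2$ and $r_T=\sigma/\Lambda$:
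$$\frac{\sum_t(t+1)a_t}{\sum_t(t+1)}\le\frac{16G^2}{\Lambda T}+34W_\Lambda(\sigma).$$

Strong convexity gives $\mathbb EF(w_t)-F(0)\le a_t+(\Lambda-\lambda)D^2/2$. By Jensen's inequality and (3),
$$\mathbb EF(\hat w)-F(0)\le33\varepsilon_0+34W_\Lambda(\sigma).\tag{8}$$
This proves the main bound. Parts 1 and 2 follow from the estimates after (2). The proof used $D$ only as an upper bound on the diameter satisfying $\Lambda D\le2G$.

If $w_t$ is an average of $T^2$ sampled projections, then $w_t\in\mathcal C$ and $\mathbb E\|w_t-\nabla h_{r_t}(x_t)\|\le D/T$. This adds $\eta_tGD/T$ to (7), and hence $GD/T\le2\varepsilon_0$ to (8). ∎

### B.2 TOOLS FOR THE LOWER BOUNDS

The first lemma is the classical two-point bound.

**Lemma B.2.** $\mathcal R^{\rm st}\ge\varepsilon_0/64$.

*Proof.* Let $\pm De/2\in\mathcal C$ be the ends of a diameter, after a translation. Take $F_\pm(w)=\frac\lambda2\|w\|^2\mp\delta\langle e,w\rangle$ with $\delta=G/(4\sqrt T)$. Add $\mathcal N(0,G^2/4)$ noise along $e$. These instances satisfy Definition 1.

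Even with full gradients, the two transcript laws have KL divergence at most $1/2$, and so total variation distance at most $1/2$. Since $F_++F_-\ge0$, the two errors at any point sum to at least $2\min\{\delta D/4,\delta^2/(2\lambda)\}\ge\varepsilon_0/16$. The two expected errors therefore sum to at least $\varepsilon_0/32$. ∎

Additive losses of $O(\varepsilon_0)$ are thus harmless in all lower bounds below.

**The Gaussian experiment.** Fix a subspace $E$ of dimension $k\le n$, a constant $\kappa\le1/16$, and $\tau=\kappa\sigma$. Let $q$ be a known $\lambda$-strongly convex function with subgradients $\nabla q$ of norm at most $5G/8$ on $\mathcal C$. Draw $\theta\sim\mathcal N(0,\tau^2I_E)$. Up to an additive constant in $F_\theta$, set
$$F_\theta(w)=q(w)-\langle\theta,w\rangle,\qquad\hat g_t=\nabla q(w_t)-\theta+\xi_t,\qquad\xi_t\sim\mathcal N(0,\Sigma_t).$$
Here $\Sigma_t$ is a positive definite operator on $E$. It is determined by the earlier transcript and has trace at most $G^2/4$. The *Bayes error* of an algorithm is its expected error in this experiment.

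**Lemma B.3.** *(i) The Bayes error is at most $\varepsilon_0$ plus the algorithm's worst error over those instances of the experiment that satisfy Definition 1.*

*(ii) Before round $t$, the posterior is $\mathcal N(\hat\theta_t,Q_t)$ with $\hat\theta_1=0$ and $Q_t\preceq\tau^2I_E$. Given the past and the query, $\hat\theta_{t+1}-\hat\theta_t\sim\mathcal N(0,R_t)$, where $R_t=Q_tJ_tQ_t$ and*
$$\operatorname{rank}J_t\le m,\qquad0\preceq J_t\preceq\Sigma_t^{-1},\qquad\operatorname{tr}(J_t\Sigma_t)\le m.$$

*(iii) If $\Sigma_t=\frac{G^2}{4k}I_E$ for all $t$, then $\mathbb E\|\hat\theta_{T+1}\|^2\le4\kappa^2k\tau^2$.*

*Proof.* (i) If $\|\theta\|\le G/8$, the second moment is at most $(9/16+1/4)G^2$, so the instance is valid. The complementary event has probability at most $e^{-n/2}$ by Gaussian concentration. On that event the error is at most $6D\|\theta\|$. By Cauchy–Schwarz, it contributes at most $6\kappa GDe^{-n/4}\le GD/n\le\varepsilon_0$.

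(ii) Subtract the known term $\Phi_t\nabla q(w_t)$. Restrict $\Phi_t$ to $E$ and delete redundant rows, obtaining $\Psi$. Gaussian conditioning gives the stated update, with $Q_{t+1}=Q_t-R_t$ and
$$J_t=\Psi^\top\big(\Psi(Q_t+\Sigma_t)\Psi^\top\big)^{-1}\Psi.$$
Dropping $Q_t$ shows that $\Sigma_t^{1/2}J_t\Sigma_t^{1/2}$ is dominated by an orthogonal projection of rank at most $m$.

(iii) The increments are orthogonal, and $\operatorname{tr}R_t\le\tau^4\operatorname{tr}J_t\le4km\tau^4/G^2$. Sum over $t$. ∎

### B.3 PROOF OF THEOREM 2.2

Theorem 2.1 gives the upper bound. For the lower bound take $E=\mathbb R^d$ and $\kappa=1/16$, and write $W=W_\Lambda(\tau)>0$. Translate so that $u=0$ attains the maximum defining $W$. Take $q=\frac\Lambda2\|w\|^2$, and let $h$ be as in (5).

Then $\min_{\mathcal C}F_\theta=-h(\theta)$, $h(0)=0$ and $\mathbb Eh(\theta)=W$. The posterior mean of $F_\theta(\hat w)$ is at least $-h(\hat\theta_{T+1})$. With $\rho=\tau/4$, it follows that
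$$\text{Bayes error}\ge W-\mathbb Eh_\rho(\hat\theta_{T+1}).\tag{9}$$

**Choice of noise.** Put $H_t=\nabla^2h_\rho(\hat\theta_t)$. Lemmas A.1 and A.2 give $h_\rho(0)\le W/4$ and $\operatorname{tr}H_t\le8W/\tau^2$. Hence
$$\Sigma_t=\frac{G^2}8\Big(\frac{Q_tH_tQ_t}{8\tau^2W}+\frac Id\Big)$$
has trace at most $G^2/4$. It depends only on earlier rounds. For every choice of $\Phi_t$, Lemma B.3(ii) gives
$$\operatorname{tr}(R_tH_t)=\operatorname{tr}(J_tQ_tH_tQ_t)\le\frac{64m\tau^2W}{G^2}=\frac W{4T},\qquad\|R_t\|\le\frac{8d\tau^4}{G^2}=\frac{\tau^2d}{32n}.\tag{10}$$

**Growth of the potential.** Condition on the past and the query. Let $p_s$ be the density of $\mathcal N(\hat\theta_t,\rho^2I+sR_t)$, and let $f=\operatorname{tr}(R_t\nabla^2h)$. Since $h$ is convex with Lipschitz gradient, $f$ exists almost everywhere and $0\le f\le m\|R_t\|/\Lambda$. Gaussian interpolation gives
$$\mathbb Eh_\rho(\hat\theta_{t+1})-h_\rho(\hat\theta_t)=\frac12\int_0^1\!\!\int f(y)p_s(y)\,dy\,ds.$$

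We have $\int fp_0=\operatorname{tr}(R_tH_t)$ and $p_s\le2p_0+2(\sqrt{p_s}-\sqrt{p_0})^2$. If $b_i\ge0$ are the eigenvalues of $sR_t/\rho^2$, then
$$\int(\sqrt{p_s}-\sqrt{p_0})^2\le\mathrm{KL}(p_s\|p_0)=\frac12\sum_i\big(b_i-\ln(1+b_i)\big)\le\frac{m\|R_t\|^2}{4\rho^4}.$$
By (10), the expected increment is at most
$$\operatorname{tr}(R_tH_t)+\frac{m^2\|R_t\|^3}{4\Lambda\rho^4}\le\frac W{4T}+\frac{G^2}{\Lambda T^2}\cdot\frac{d^3}{n^2}.$$

Sum over $t$, and use $d^3\le n^2$ and (3). This gives $\mathbb Eh_\rho(\hat\theta_{T+1})\le W/2+2\varepsilon_0$. By (9) and Lemma B.3(i), $\mathcal R\ge W/2-3\varepsilon_0$. Finally, $W_\lambda(\sigma)\le256W+\varepsilon_0/4$ by Lemma A.1(i) and (3). Lemma B.2 completes the proof. ∎

### B.4 PROOF OF THEOREM 2.3

We use three classical inequalities. In this subsection $|\cdot|$ denotes volume.

- **K-convexity** [Pisier, 1989, Chapter 2]. For any norm $\|\cdot\|_K$ on $\mathbb R^d$ and square-integrable $f:\mathbb R^d\to\mathbb R^d$, the matrix $H=\mathbb E[f(z)z^\top]$ satisfies $\mathbb E\|Hz\|_K^2\lesssim\log^2(2d)\,\mathbb E\|f(z)\|_K^2$.
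- **Rogers–Shephard.** A convex body $A\subset\mathbb R^k$ has $|A-A|\le4^k|A|$.
- **Urysohn.** A convex body has Gaussian width at least that of the ball of equal volume.

**Lemma B.4.** *Let $A\subset\mathbb R^d$ be compact and convex with $\omega(A)>0$. There are a subspace $E$ of some dimension $k\ge1$, a point $x\in E$ and a radius $r_0>0$ such that*
$$r_0\sqrt k\gtrsim\frac{\omega(A)}{\log^2(2d)},\qquad\omega\big(\Pi_EA\cap B(x,r_0)\big)\ge\frac{r_0\sqrt k}{64}.$$

*Proof.* Work in the span of $K=A-A$, and let $\|\cdot\|_K$ have unit ball $K$. Let $f(z)$ maximize $\langle z,\cdot\rangle$ on $K$. Then $H=\mathbb E[f(z)z^\top]$ is the Hessian at $0$ of the Gaussian smoothing of the support function of $K$. It is therefore symmetric and positive semidefinite, and its trace is $2\omega(A)$.

Let $a_1\ge a_2\ge\cdots$ be its eigenvalues. Some $k$ satisfies $ka_k\ge\operatorname{tr}H/(1+\ln d)$. Let $E$ be spanned by the first $k$ eigenvectors. The contraction principle and K-convexity give
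$$a_k\mathbb E\|\Pi_Ez\|_K\le\mathbb E\|Hz\|_K\lesssim\log(2d).$$
So the mean $M$ of $\|\cdot\|_K$ on the unit sphere of $E$ satisfies $M\lesssim\log(2d)/(a_k\sqrt k)$. The radius $r_0=1/(2M)$ has the first property.

Let $B$ be the centred ball of radius $r_0$ in $E$, and put $A'=\Pi_EA$ and $K'=A'-A'\supset K\cap E$. Markov's inequality gives $|K'\cap B|\ge|B|/2$. A maximal packing by translates of $\frac12(K'\cap B)$ centred in $B$ shows that $2\cdot3^k$ translates of $K'$ cover $B$. Since $A'$ lies in a translate of $K'$,
$$|A'+B|\le2\cdot3^k|A'+K'|\le2\cdot6^k|K'|\le48^k|A'|.$$

Now $\int_{A'+B}|A'\cap(x+B)|\,dx=|A'||B|$. Some $x$ therefore has $|A'\cap(x+B)|\ge48^{-k}|B|$. By Urysohn's inequality, this set has width at least $(r_0/48)\sqrt{2k/\pi}\ge r_0\sqrt k/64$. ∎

Let $W=W_\Lambda(\sigma)$. If $W\le2\sigma^2/\Lambda$, then $W\le4\varepsilon_0$ and Lemma B.2 suffices. Otherwise apply Lemma A.1(ii) with $r^2=W/\Lambda$. After translating $u$ to $0$, it gives $\sigma\omega(\mathcal C\cap B(0,r))\ge W/2$.

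For $\gamma\in(0,1]$, apply Lemma B.4 to $A=\gamma(\mathcal C\cap B(0,r))\subset\mathcal C$. Run the Gaussian experiment on $E$ with $\kappa=2^{-17}$, noise covariance $\frac{G^2}{4k}I_E$, and
$$F_\theta(w)=\frac\lambda2\|w\|^2+\nu\|\Pi_Ew-x\|-\langle\theta,w-x\rangle,\qquad\nu=\frac{\tau\sqrt k}{256}.$$

By Lemma B.3(iii), the event $\mathcal G=\{\|\hat\theta_{T+1}\|\le\nu\}$ fails with probability at most $2^{-16}$. On $\mathcal G$, the posterior mean of $F_\theta(\hat w)$ is nonnegative.

Put $b=\tau r_0\sqrt k$ and $Y=\max\{\langle\theta,y-x\rangle:y\in\Pi_EA\cap B(x,r_0)\}$. Then
$$\mathbb EY\ge b/64,\qquad\mathbb EY^2\le b^2,\qquad-\min_{\mathcal C}F_\theta\ge Y-b/256-\gamma^2W/2.$$
The error is always nonnegative. Restricting to $\mathcal G$ and using Cauchy–Schwarz gives
$$\text{Bayes error}\ge\mathbb E[Y\mathbf 1_{\mathcal G}]-\frac b{256}-\frac{\gamma^2W}2\ge\frac b{128}-\frac{\gamma^2W}2.$$

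Here $b\gtrsim\gamma W/\log^2(2d)$. Taking $\gamma=c/\log^2(2d)$ for a small absolute $c$ makes the Bayes error $\gtrsim W/\log^4(2d)$. Lemmas B.2 and B.3(i), together with (3), finish the proof. ∎

### B.5 PROOF OF THEOREM 2.4

**Lower bound.** Fix $S$ as in the definition of $\mathsf P$, and let $k=\log_2|S|$. If $k<2$, its bracket is at most $\min\{\sqrt2\sigma D,\sigma^2/(2\lambda)\}\le2\varepsilon_0$. So assume $k\ge2$.

Shrink $S$ by the factor $1/20$ about a point $u\in S$. Draw $p$ uniformly from the shrunken set, and put
$$F_p(w)=\delta\|w-p\|+\frac\lambda2\|w-u\|^2,\qquad\delta=\sigma\sqrt k/8\le G/8.$$
Fix a choice of subgradients. Let $\Gamma_t$ be the posterior covariance of $\nabla F_p(w_t)$ before round $t$, so that $\operatorname{tr}\Gamma_t\le\delta^2$. The oracle adds Gaussian noise with covariance $\Sigma_t=\frac{G^2}8(\Gamma_t/\delta^2+I/d)$. This satisfies Definition 1.

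We have $\Gamma_t\preceq(8\delta^2/G^2)\Sigma_t$, and Gaussians maximize entropy for a given covariance. The conditional mutual information between $p$ and $\vartheta_t$ is thus at most $\frac m2\ln(1+8\delta^2/G^2)$, whatever $\Phi_t$ is. The total over all rounds is at most $4\delta^2/\sigma^2=k/16$.

By Fano's inequality, the candidate nearest to $\hat w$ differs from $p$ with probability at least $1-\frac1{16\ln2}-\frac1k\ge0.4$. In that case $\|\hat w-p\|\ge\operatorname{sep}(S)/40$. Comparing with $F_p(p)$ gives
$$\mathcal R\ge\big(\sigma\sqrt k\operatorname{sep}(S)-\lambda\operatorname{diam}(S)^2\big)/800.$$
Together with Lemma B.2, this proves the lower bound.

**Upper bound.** Two-point sets show that $\mathsf P\ge\min\{\sigma D/2,\sigma^2/(4\lambda)\}\ge\sigma^2/(4\Lambda)$. Shrinking an admissible set $S$ by a factor $a\ge1$ gives
$$\sigma\operatorname{sep}(S)\sqrt{\log_2|S|}\le a\mathsf P+\lambda\operatorname{diam}(S)^2/a.\tag{11}$$

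*Step 1: a small net.* Put $\delta=400\mathsf P/G$ and $\delta_j=2^j\delta$ for $j\ge0$. Let $S\subset\mathcal C$ be $\delta_j$-separated and contained in a ball of radius $2\delta_j$, with $2\le|S|\le2^n$. Then $\lambda\delta_j\le\lambda D\le G/2$. Taking $a=\sqrt{G\delta_j/\mathsf P}$ in (11) yields
$$\log_2|S|\le81n\mathsf P/(G\delta_j)\le n2^{-j-2}.$$
In particular no such separated set reaches $2^n$ points, so the restriction on $|S|$ can be dropped.

Maximal separated sets are covers. Covering successively from the largest scale down to $j=0$ gives a $\delta$-net $\mathcal M\subset\mathcal C$ with $|\mathcal M|\le2^{n/2}$. Let $\mathcal C'=\operatorname{conv}\mathcal M$. Since $F$ is $G$-Lipschitz,
$$\min_{\mathcal C'}F\le\min_{\mathcal C}F+400\mathsf P.$$

*Step 2: small subsets have small width.* Put $L=\lceil\log_2(2n)\rceil$ and $r=16L\sqrt{\mathsf P/\Lambda}$. Let $S\subset\mathcal C\cap B(u,r)$ have between $2$ and $2^n$ points. Let $M$ be the maximum of $\operatorname{sep}(S')\sqrt{\log_2|S'|}$ over subsets $S'\subset S$ with at least two points. By (11) with $a=L$, we have $\sigma M\lesssim L\mathsf P$. Also $\operatorname{diam}(S)\le M$. Dudley's entropy integral gives
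$$\sigma\omega(S)\lesssim\sigma\int_0^M\min\{\sqrt n,M/t\}\,dt\lesssim L^2\mathsf P.\tag{12}$$

*Step 3: passing to the convex hull.* For $p,q\in\mathcal M$, choose $[p,q]\in\mathcal M$ within $\delta$ of $(p+q)/2$. The set $U$ of all differences $(p+q)/2-[p,q]$ has at most $2^n$ points, each of norm at most $\delta$. Hence $\sigma\omega(U)\lesssim\sigma\delta\sqrt n\lesssim\mathsf P$.

Given $w\in\mathcal C'$, draw $2^L$ independent points of $\mathcal M$ with mean $w$, and let $X$ be their average. Pair the points and replace each pair by its rounded midpoint. After $L$ such rounds a single point $Y\in\mathcal M$ remains, and $X-Y\in L\operatorname{conv}U$. Therefore
$$\mathbb E\|Y-w\|\le\min\{L\delta,D\}+D2^{-L/2}\le r.$$
The last inequality uses $\Lambda\min\{L\delta,D\}^2\le\Lambda DL\delta\le200L\mathsf P$ and $\Lambda D^22^{-L}\le\sigma^2/(4\Lambda)\le\mathsf P$.

Fix $u\in\mathcal C'$, and let $S_u=\{u\}\cup\Pi_{B(u,r)}\mathcal M$. This subset of $\mathcal C\cap B(u,r)$ has at most $\lfloor2^{n/2}\rfloor+1\le2^n$ points. Put $\phi(z)=\max_{v\in S_u}\langle z,v-u\rangle\ge0$. Then $\langle z,Y-u\rangle\le\phi(z)(1+\|Y-u\|/r)$. For $w\in\mathcal C'\cap B(u,r)$ and fixed $z$, averaging over the sample gives
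$$\langle z,w-u\rangle=\mathbb E\langle z,Y-u\rangle+\mathbb E\langle z,X-Y\rangle\le3\phi(z)+L\max_{v\in U}\langle z,v\rangle.$$

By (12), $\sigma\omega(\mathcal C'\cap B(u,r))\lesssim L^2\mathsf P$. Lemma A.1(ii) then bounds the offset width $W_\Lambda(\sigma)$ of $\mathcal C'$ by $O(L^2\mathsf P)$. Run the algorithm on $\mathcal C'$ with the same $\Lambda$, and apply (8). ∎

## C MISSING DETAILS FROM SECTION 3

*Proof of Corollary 3.1.* Here $D=2$ and $\varepsilon_0\asymp G/\sqrt{NT}$. Also $s\le\sqrt n$ and $\ell\lesssim n$.

**Upper bound in (4).** If $s=1$, use $W_\lambda(\sigma)\le\sigma\omega(\mathcal C)\lesssim\sigma\sqrt{\ln(2d)}$. Otherwise $\lambda=\sigma s$. For $b\ge0$ and $\|v\|_1\le2$,
$$\langle z,v\rangle\le2b+\sum_i(|z_i|-b)_+|v_i|.$$
Since $\mathbb E(|z_i|-b)_+^2\le e^{-b^2/2}$, we get $W_\lambda(\sigma)\le2\sigma b+\frac{\sigma d}{2s}e^{-b^2/2}$. Take $b=0$ or $b=\sqrt{2\ell}$, and apply Theorem 2.1.

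**Lower bound in (4).** Let $j=\min\{d,\lceil s/\sqrt\ell\rceil\}$. Then $\ln(ed/j)\ge\ell/2$ and $j\ell\le s\sqrt\ell+\ell\lesssim n$. The Gilbert–Varshamov bound gives a set $S$ of $j$-sparse vectors with nonzero entries $\pm1/j$ such that
$$\operatorname{sep}(S)\gtrsim1/\sqrt j,\qquad\operatorname{diam}(S)\le2/\sqrt j,\qquad\log_2|S|\gtrsim j\ell.$$
Passing to a subset, we may also assume $2\le|S|\le2^n$.

Scale $S$ by $\gamma\in(0,1]$ and use $\lambda\le\sigma s$. This gives $\mathsf P\ge c\gamma\sigma\sqrt\ell-4\gamma^2\sigma s/j$ for an absolute $c>0$. Optimizing over $\gamma$,
$$\mathsf P\gtrsim\sigma\min\{\sqrt\ell,j\ell/s\}\ge\sigma\min\{\sqrt\ell,d/s\}.$$
Now apply Theorem 2.4.

**The threshold.** The ratio of the second term in (4) to $\varepsilon_0$ has order
$$\sqrt{N/m}\,\min\{d/s,\sqrt\ell\}.\tag{13}$$
We have $s\le\sqrt{mN}$, with equality when $N>1$. If $m\ge N\ln(e+d/N)$, then $s\ge N$ and (13) is at most $1$. If $m\ge d$, then $W_\lambda(\sigma)\le\varepsilon_0$ directly.

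Conversely, let $m<d$. Then $d/s\ge\sqrt{d/N}$, so $\ell\ge\frac12\ln(e+d/N)$. Thus (13) is at least
$$\min\Big\{d/m,\ \sqrt{N\ln(e+d/N)/(2m)}\Big\},$$
which proves necessity.

**I.i.d. noise.** Only $N>1$ needs proof, and then $\lambda=\sigma s$. Run the Gaussian experiment on the first $k=\min\{d,\lfloor s\rfloor\}$ coordinates. Take $q=\frac\lambda2\|w\|^2$, $\kappa=1/16$ and noise covariance $\frac{G^2}{4k}I_E$.

The point $\sqrt{2/\pi}\,(\tau/\lambda)\operatorname{sign}(\theta)$ is feasible, so $\mathbb E\min_{\mathcal C}F_\theta\le-k\tau^2/(\pi\lambda)$. By Lemma B.3(iii),
$$\mathbb EF_\theta(\hat w)\ge-\mathbb E\|\hat\theta_{T+1}\|^2/(2\lambda)\ge-k\tau^2/(128\lambda).$$
The Bayes error is therefore $\gtrsim\sigma\min\{d/s,1\}\asymp\varepsilon_0\min\{d/m,\sqrt{N/m}\}$. By Lemma B.3(i), worst-case error $O(\varepsilon_0)$ requires $m=\Omega(\min\{d,N\})$. ∎

## D MISSING DETAILS FROM SECTION 4

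*Proof of Theorem 4.1.* At stage $j=1,\dots,K$, run SmoothCompSGD for $b$ rounds with $\lambda=0$ on the linear function $\langle\nabla F(y_j),\cdot\rangle$. Querying the oracle for $F$ at the fixed point $y_j$ provides a valid oracle for this function. By Theorem 2.1, the output $v_j\in\mathcal C$ satisfies, conditionally on earlier stages,
$$\mathbb E\langle\nabla F(y_j),v_j-y_j\rangle\le-\operatorname{gap}(y_j)+\alpha/2.$$

Set $y_{j+1}=y_j+\gamma(v_j-y_j)$ with $\gamma=\alpha/(2\mu D^2)\le1/2$. Smoothness gives
$$\mathbb EF(y_{j+1})\le\mathbb EF(y_j)-\gamma\,\mathbb E\operatorname{gap}(y_j)+\gamma\alpha/2+\mu\gamma^2D^2/2.$$
Sum over $j$, and let $y$ be uniform on $y_1,\dots,y_K$. Then
$$\mathbb E\operatorname{gap}(y)\le\frac\Delta{\gamma K}+\frac\alpha2+\frac\alpha4\le\alpha.\qquad∎$$
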